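# Iterative Sketching for Arbitrary Nonconvex Regularizers, with a Sharp Threshold at Twice the Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative sketching solves a regularized least squares problem to high accuracy from one coarse sketch, provided the regularizer is convex or nearly convex. We ask what it computes when the regularizer is arbitrary. After one rescaling of the sketch, either the objective converges geometrically to its global minimum, or a fixed mixture of two consecutive iterates is at least as good as the global minimizer.

We then determine what the second iterate is worth in sparse regression on an arbitrary design with $d$ columns. A $2k$-sparse vector within a factor $1+\eta$ of the best $k$-sparse loss can be found with $O(k\log d+\log(1/\eta))$ matrix-vector products, and $\eta=0$ is reached with $O(k^2\log d)$ products. With one coordinate fewer, and $d\ge\mathrm{poly}(k/\eta)$, the complexity jumps to $\Theta((k/\eta+1/\eta^2)\log d)$. For every output sparsity $k\le s<2k$ and large $d$, it is $(k/\eta+(2k-s)/\eta^2)\log d$ up to a factor $O(\log 2k)$. One oblivious sketch attains this bound. The lower bounds hold for all adaptive randomized algorithms.

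## I. Introduction

Sketching replaces a tall data matrix by a few random combinations of its rows [3]. Iterative sketching adds exact gradients, so that the accuracy of the answer is no longer limited by the accuracy of the sketch [2]. We consider the problem

$$
\min_{\beta\in\mathbb R^d} f(\beta)=\mathcal L(\beta)+h(\beta),\qquad \mathcal L(\beta)=\tfrac12\|y-X\beta\|^2, \tag{1}
$$

where $X\in\mathbb R^{n\times d}$ and $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is not identically $+\infty$.

Yang and Li [1] proposed Iterative SRO (Sketching for Regularized Optimization) for (1). It forms $\tilde X=PX$ once and repeatedly solves (1) with the Hessian replaced by $\tilde X^\top\tilde X$. They prove geometric convergence when $h$ is convex, or when $X$ has full column rank and the nonconvexity of $h$ is dominated by $\sigma_{\min}^2(X)$. This excludes sparsity, rank and integrality constraints, as well as concave penalties on correlated designs. Outside these conditions the iterates can stall or cycle, however accurate the sketch is.

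What does the iteration compute when $h$ is arbitrary, and can any other use of sketches and gradients do better?

### A. Contributions and Main Results

First, we prove a global guarantee for every regularizer (Theorem III.1). The sketch is scaled so that it underestimates curvature. If its distortion is $\varepsilon<1/5$, then within $N+1$ steps a mixture of two consecutive iterates has value at most

$$
\inf f+O(\rho^{2N}),\qquad \rho=\frac{4\varepsilon}{1-\varepsilon}.
$$

No measure of nonconvexity enters the bound. A step that fails to contract is a long step, and averaging its endpoints lowers the loss by more than the error of the sketch. The constant $1/5$ is sharp for this algorithm.

Second, we determine the cost of sparse regression on arbitrary designs. The task is to return an $s$-sparse vector whose loss is at most $1+\eta$ times the best $k$-sparse loss. For $d\ge(2k/\eta)^C$, the optimal number of products with $X$ and $X^\top$ is as follows (Theorems IV.1–IV.3).

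| Output sparsity $s$ | Number of products |
|---|---|
| $k$ | $\Theta(k\log d/\eta^2)$ |
| $k<s<2k-1$ | $(k/\eta+(2k-s)/\eta^2)\log d$, up to $O(\log k)$ |
| $2k-1$ | $\Theta((k/\eta+1/\eta^2)\log d)$ |
| $2k$ | $\Theta(k\log d)$ |

The lower bound in the second row also requires $\log d\ge Ck^5$. It is tight up to a constant when $2k-s\le k/\log(2k)$. At $s=2k$ even $\eta=0$ costs only $O(k^2\log d)$ products, whereas at $s=2k-1$ it costs $d^{\Omega(1)}$.

The closest earlier result is by Mai et al. [4]. They showed that $\Theta(k\log(d/k)/\eta^2)$ rows are necessary and sufficient for an oblivious sketch with $k$-sparse output. There are two differences here. Our lower bounds allow adaptive products on both sides of $X$, and they cover larger outputs. Our upper bounds at $s=2k$ remove the polynomial dependence on $1/\eta$. An oblivious sketch of $(X,y)$ cannot do this: for large $d$ it needs $\Omega(k\log(d/k)/\eta)$ rows even when $X=I$, by Price and Woodruff [5]. They also separated $k$-sparse from $2k$-sparse output in that special case.

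That a mixture of two models can outperform selection is known from statistical aggregation [6]–[8], where it improves one polynomial rate to another. Iterative thresholding methods converge geometrically to the best $k$-sparse loss, but their output sparsity grows with the restricted condition number of $X$ [9], [10]. Those methods run in polynomial time, whereas our results count accesses to the data (see Section V).

### B. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|u\|_X=\|Xu\|$, $[k]=\{1,\dots,k\}$ and $f^*=\inf f$. The matrix $X_S$ consists of the columns indexed by $S$. A vector is $s$-sparse if it has at most $s$ nonzero entries. Logarithms are natural, and $c,C,C_0,C_1$ are positive absolute constants.

## II. The Two-Point Iterative SRO Algorithm

**Definition II.1.** A matrix $P$ is an *$\varepsilon$-embedding* of a subspace $\mathcal V$ if $(1-\varepsilon)\|v\|^2\le\|Pv\|^2\le(1+\varepsilon)\|v\|^2$ for all $v\in\mathcal V$.

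By polarization, $|\langle Pu,Pv\rangle-\langle u,v\rangle|\le\varepsilon\|u\|\|v\|$ for $u,v\in\mathcal V$.

**Lemma II.1** ([3, Theorem 2.3] and a union bound). Let $P$ have $\tilde n\ge C\varepsilon^{-2}(r+\log(M/\delta))$ rows and independent $\mathcal N(0,1/\tilde n)$ entries. With probability at least $1-\delta$, it is an $\varepsilon$-embedding of each of $M$ given subspaces of dimension at most $r$.

For $\tilde X=PX$ and $\varepsilon\in(0,1)$, define the sketched objective at a point $z$ by

$$
\tilde f(\beta;z)=\mathcal L(z)+\langle\nabla\mathcal L(z),\beta-z\rangle+\frac{\|\tilde X(\beta-z)\|^2}{2(1+\varepsilon)}+h(\beta). \tag{2}
$$

**Algorithm 1 (Two-Point Iterative SRO).** The inputs are $\beta^{(0)}$ and $N$. Set $\rho=4\varepsilon/(1-\varepsilon)$.

1. For $t=1,\dots,N+1$, let $\beta^{(t)}$ be a global minimizer of $\tilde f(\,\cdot\,;\beta^{(t-1)})$.
2. For $t=1,\dots,N$, set
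$$
w^{(t)}=\frac{\rho\beta^{(t)}+\beta^{(t+1)}}{1+\rho},\qquad f_t=\mathcal L(w^{(t)})+\frac{\rho h(\beta^{(t)})+h(\beta^{(t+1)})}{1+\rho}.
$$
3. Return the $w^{(t)}$ with the smallest $f_t$.

Step 1 is the iteration of [1] with $P$ divided by $\sqrt{1+\varepsilon}$. We assume that its minimizers exist; Remark III.2 covers approximate minimizers.

The number $f_t$ is the value of the mixture. If $h$ is convex, then $f(w^{(t)})\le f_t$. If $h$ is the indicator of a set, then $f_t$ is the loss at a point on a segment between two feasible points. A constraint of sparsity $k$ or rank $k$ thus gives an output of sparsity or rank at most $2k$.

## III. Approximation Error Bounds

### A. General Bound

**Assumption 1.** For any three vectors $u_1,u_2,u_3\in\{h<\infty\}\cup\{\beta^{(0)}\}$, the matrix $P$ is an $\varepsilon$-embedding of $\operatorname{span}(Xu_1,Xu_2,Xu_3)$.

An embedding of the column space of $X$ satisfies this for every $h$. For a $k$-sparsity constraint, $O(\varepsilon^{-2}k\log(ed/k))$ Gaussian rows suffice, whatever the rank or conditioning of $X$.

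**Theorem III.1.** Suppose Assumption 1 holds, and put $\Delta_t=\|\beta^{(t+1)}-\beta^{(t)}\|_X$. For every $h$ and every $t\ge1$,

$$
f_t-f^*\le\frac{\varepsilon}{(1+\varepsilon)(1+\rho)^2}\left(\rho^2\Delta_{t-1}^2-\Delta_t^2\right). \tag{3}
$$

Consequently,

$$
\min_{t\in[N]}f_t\le f^*+\varepsilon\rho^{2N}\Delta_0^2. \tag{4}
$$

Moreover, either $f_t\le f^*$ for some $t$, or for all $t$ we have $\Delta_t\le\rho^t\Delta_0$ and $f(\beta^{(t+1)})\le f^*+\varepsilon\rho^{2t}\Delta_0^2$. The rate satisfies $\rho<1$ exactly when $\varepsilon<1/5$.

**Remark III.2.** If $\beta^{(0)}=0$, $h\ge h(0)$ and $\varepsilon<1/5$, then comparing $\beta^{(1)}$ with $0$ in (2) gives $\Delta_0\le3\|y\|$. If each sketched problem is solved up to an additive error $\xi$, the same proof gives (3) and (4) with $f^*+\xi$ in place of $f^*$. Unlike the bounds of [1], the theorem controls the value and not the distance to a minimizer. For general $h$, distant points can be tied.

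### B. Sharpness

**Proposition III.3.** For every $\varepsilon\in(0,1)$, each of the following occurs on some instance satisfying Assumption 1.

(a) The values $f(\beta^{(t)})$ stay bounded away from $f^*$.

(b) Provided $\varepsilon>1/5$, the values of all mixtures of iterates exceed $f^*$ by a fixed positive amount.

(c) If the factor $1+\varepsilon$ is omitted from (2), the iteration stays at a suboptimal point.

## IV. Sketching for Sparse Regression

Let $1\le k\le d/2$, let $h$ be the indicator of the $k$-sparse vectors, and write $\mathrm{OPT}=f^*$.

**Definition IV.1.** A *query* is a product $Xv$ or $X^\top u$. An algorithm knows $y$, chooses its queries adaptively, and may compute without limit between them. Let $\mathsf Q(s,\eta)$ be the least number of queries with which a randomized algorithm, for every $n$, $X$ and $y$, returns with probability at least $3/4$ an $s$-sparse $\hat\beta$ with $\mathcal L(\hat\beta)\le(1+\eta)\mathrm{OPT}$.

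This is the matrix-vector model of [12], [13]. A row of a sketch costs one query and a gradient costs two. The model therefore includes iterative sketching with fixed, refreshed or adaptively chosen sketches.

### A. Output Sparsity $2k$

**Theorem IV.1.** For $0<\eta\le1/4$,

$$
\mathsf Q(2k,\eta)\le C\Big(k\log\frac{ed}{k}+\log\frac1\eta\Big),\qquad \mathsf Q(2k,0)\le Ck^2\log\frac{ed}{k}.
$$

Algorithm 1 gives the first bound. The second uses random elimination in the spirit of Clarkson [14]. For a $k$-set $S$, let $z_S$ be the minimum-norm least squares solution supported on $S$. With $\varepsilon=1/9$ in (2), define

$$
\operatorname{mid}(S,S')=\mathcal L\Big(\frac{z_S+z_{S'}}2\Big),\qquad \operatorname{low}(S,S')=\min_{\operatorname{supp}\beta\subseteq S'}\tilde f(\beta;z_S).
$$

**Algorithm 2.** Start with the family $\mathcal S$ of all $k$-subsets of $[d]$. Repeat the following until $\mathcal S$ is empty or $\lceil4\log(10\binom dk)\rceil$ rounds have passed.

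1. Draw $S_1,S_2,S_3$ independently and uniformly from $\mathcal S$.
2. Record the midpoint $(z_{S_1}+z_{S_2})/2$.
3. Delete every $S$ with $\operatorname{low}(S_3,S)\ge\operatorname{mid}(S_1,S_2)$.

Return the recorded midpoint with the smallest loss.

### B. Output Sparsity Below $2k$

**Theorem IV.2.** For $k\le s<2k$ and $0<\eta\le1/4$,

$$
\mathsf Q(s,\eta)\le C\Big(\frac k\eta+\frac{2k-s}{\eta^2}\Big)\log d.
$$

The algorithm uses only an oblivious Gaussian sketch of $(X,y)$.

The next theorem shows that iteration cannot substantially improve this bound.

**Theorem IV.3.** Let $0<\eta\le1/4$ and $d\ge(2k/\eta)^C$.

(a) $\mathsf Q(2k,\eta)\ge ck\log d$.

(b) For $k\le s<2k$,
$$
\mathsf Q(s,\eta)\ge c\Big(\frac k\eta+\Big\lfloor\frac{k}{s-k+1}\Big\rfloor\frac1{\eta^2}\Big)\log d.
$$

(c) For $k\le s<2k$ and $\log d\ge Ck^5$,
$$
\mathsf Q(s,\eta)\ge c\Big(\frac k\eta+\min\Big\{2k-s,\frac{k}{\log(2k)}\Big\}\frac1{\eta^2}\Big)\log d.
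$$

**Remark IV.4.** If $d\ge(8k)^{2C}$, then taking $\eta=d^{-1/(2C)}$ in (b) gives $\mathsf Q(2k-1,0)\ge cd^{1/C}$. For fixed $k$, one extra coordinate therefore reduces the exact complexity from polynomial to logarithmic in $d$.

**Remark IV.5.** The proof of Theorem IV.3 has two parts. Lemma A.1 shows that a second-moment lower bound for independent samples extends to adaptive queries, once the signal is hidden in one of many batches of columns. We then construct linear systems with many $k$-sparse solutions, of which no two competing ones can be mixed within the sparsity budget.

## V. Time Complexity

With a Gaussian sketch, Algorithm 1 spends $O((\tilde n+N)\operatorname{nnz}(X))$ operations on products with $X$. It also solves $N+1$ instances of (2), each with an $\tilde n\times d$ matrix. For a sparsity constraint these can be solved by enumerating the $\binom dk$ supports, at a cost independent of $n$. Algorithm 2 and the algorithm of Theorem IV.2 also enumerate supports.

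We do not claim polynomial time. Under a small-set expansion hypothesis, polynomial-time algorithms need output sparsity growing almost linearly with the restricted condition number [11]. Our lower bounds are unconditional.

## VI. Conclusion

Iterative SRO keeps its geometric rate for every regularizer, once the sketch is rescaled and two iterates may be mixed. In sparse regression this doubling is exactly what is needed: at sparsity $2k-1$, no adaptive method improves on one oblivious sketch by more than a constant factor when $d\ge\mathrm{poly}(k/\eta)$.

Two gaps remain. For intermediate sparsities, the lower bound loses a factor of up to $\log k$ and requires very large $d$. For $d\ge\mathrm{poly}(k)$, the exact complexity $\mathsf Q(2k,0)$ is only placed between $k\log d$ and $k^2\log d$.

## References

[1] Y. Yang and P. Li, "Sketching for convex and nonconvex regularized least squares with sharp guarantees," arXiv:2311.01806, 2023.

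[2] M. Pilanci and M. J. Wainwright, "Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares," *JMLR*, 2016.

[3] D. P. Woodruff, "Sketching as a tool for numerical linear algebra," *Found. Trends Theor. Comput. Sci.*, 2014.

[4] T. Mai, A. Munteanu, C. Musco, A. B. Rao, C. Schwiegelshohn, and D. P. Woodruff, "Optimal sketching bounds for sparse linear regression," arXiv:2304.02261, 2023.

[5] E. Price and D. P. Woodruff, "(1+ε)-approximate sparse recovery," *FOCS*, 2011.

[6] J.-Y. Audibert, "Progressive mixture rules are deviation suboptimal," *NIPS*, 2007.

[7] D. Dai, P. Rigollet, and T. Zhang, "Deviation optimal learning using greedy Q-aggregation," *Ann. Statist.*, 2012.

[8] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," *COLT*, 2015.

[9] H. Liu and R. F. Barber, "Between hard and soft thresholding: Optimal iterative thresholding algorithms," arXiv:1804.08841, 2018.

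[10] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," *JMLR*, 2021.

[11] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[12] X. Sun, D. P. Woodruff, G. Yang, and J. Zhang, "Querying a matrix through matrix-vector products," arXiv:1906.05736, 2019.

[13] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," arXiv:1911.02212, 2019.

[14] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, 1995.

[15] J. Patarin, "The 'coefficients H' technique," *Selected Areas in Cryptography*, 2008.

[16] R. Blom, "An optimal class of symmetric key generation systems," *EUROCRYPT*, 1984.

[17] K. V. Rashmi, N. B. Shah, and P. V. Kumar, "Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction," *IEEE Trans. Inf. Theory*, 2011.

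[18] V. Guruswami and S. Kopparty, "Explicit subspace designs," *Combinatorica*, 2016.

[19] M. Christ, J. Demmel, N. Knight, T. Scanlon, and K. Yelick, "On Hölder–Brascamp–Lieb inequalities for torsion-free discrete Abelian groups," arXiv:1510.04190, 2015.

[20] J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang, "Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities," preprint, 2025.

## Appendix: Proofs

### A. Proofs for Section III

Define

$$
E(v)=\|Xv\|^2-\frac{\|\tilde Xv\|^2}{1+\varepsilon},\qquad \theta=\frac{2\varepsilon}{1+\varepsilon}.
$$

Since $\mathcal L$ is quadratic,

$$
\tilde f(\beta;z)=f(\beta)-\tfrac12E(\beta-z). \tag{5}
$$

Whenever $Xv$ lies in an embedded subspace, $0\le E(v)\le\theta\|v\|_X^2$.

**Proof of Theorem III.1.** Fix $u$ with $h(u)<\infty$, and write $a,b,g$ for $\beta^{(t-1)},\beta^{(t)},\beta^{(t+1)}$. By (5) and the minimality of $b$ and $g$,

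$$
\begin{aligned}
2\big(f(b)-f(u)\big)&\le E(b-a)-E(a-u),\\
2\big(f(g)-f(u)\big)&\le E(g-b)-E(b-u).
\end{aligned}\tag{6}
$$

Let $p=\rho/(1+\rho)$. Because $E$ is a quadratic form,

$$
pE(a-u)+(1-p)E(b-u)=E\big(pa+(1-p)b-u\big)+p(1-p)E(b-a).
$$

The first term on the right is nonnegative by Assumption 1. Adding the inequalities (6) with weights $p$ and $1-p$ therefore gives

$$
2\big(pf(b)+(1-p)f(g)-f(u)\big)\le p^2E(b-a)+(1-p)E(g-b)\le\theta p^2\Delta_{t-1}^2+\theta(1-p)\Delta_t^2.
$$

The same identity for $\mathcal L$ shows that $f_t=pf(b)+(1-p)f(g)-\frac12p(1-p)\Delta_t^2$. Hence

$$
2\big(f_t-f(u)\big)\le\theta p^2\Delta_{t-1}^2-(1-p)(p-\theta)\Delta_t^2.
$$

Since $\rho=2\theta/(1-\theta)$, we have $p-\theta=\theta/(1+\rho)$. Taking the infimum over $u$ proves (3).

If $f_t>f^*$, then (3) forces $\Delta_t<\rho\Delta_{t-1}$. If this holds for all $t\le N$, then $\Delta_{N-1}\le\rho^{N-1}\Delta_0$, and (3) at $t=N$ gives (4). Otherwise (4) is immediate. Finally, (6) gives

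$$
f(\beta^{(t+1)})\le f^*+\tfrac\theta2\Delta_t^2\qquad(t\ge0), \tag{7}
$$

which proves the last claim. ∎

**Proof of Proposition III.3.** Take $d=1$, $X=y=(1,0)^\top$ and $\beta^{(0)}=0$. For $\gamma>0$, set $h(1)=0$, $h(0)=h(2)=\gamma-\frac12$, and $h=\infty$ elsewhere. Then $f^*=f(1)=0$ and $f(0)=f(2)=\gamma$.

Let $P=(\sqrt{1-\varepsilon},0)$, so that $E(v)=\theta v^2$. The values of $\tilde f(\,\cdot\,;0)$ at $0,1,2$ are $\gamma$, $-\theta/2$ and $\gamma-2\theta$. If $\gamma<3\theta/2$, the iterates alternate between $0$ and $2$ by symmetry. This proves (a).

Every mixture of these iterates has value at least $\gamma-\frac12$. When $\varepsilon>1/5$ we have $3\theta/2>1/2$, so we may take $\gamma>1/2$. This proves (b).

For (c), let $P=(\sqrt{1+\varepsilon},0)$ and $\gamma<\varepsilon/2$. The unscaled sketched objective at $0$ is $f(\beta)+\varepsilon\beta^2/2$, whose unique minimizer is $0$. ∎

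### B. Proofs for Section IV: Upper Bounds

In this subsection $P$ is an $\varepsilon$-embedding of $\operatorname{span}(y,X_S)$ for every $|S|\le3k$. By Lemma II.1, this holds with probability $0.9$ using $O(\varepsilon^{-2}k\log(ed/k))$ rows. On each support, (2) is then a strictly convex quadratic in $X\beta$, so its minimum is attained.

**Proof of Theorem IV.1.** Take $\varepsilon=1/9$, so that $\theta=1/5$ and $\rho=1/2$.

*Approximate solution.* Let $\beta^{(0)}$ minimize $\|P(y-X\beta)\|$ over $k$-sparse vectors. Then $\mathcal L(\beta^{(0)})\le\frac54\mathrm{OPT}$. By the triangle inequality and (7),

$$
\Delta_0^2\le4\mathcal L(\beta^{(0)})+4\mathcal L(\beta^{(1)})\le9\,\mathrm{OPT}+\tfrac25\Delta_0^2.
$$

Thus $\Delta_0^2\le15\,\mathrm{OPT}$. By (4), Algorithm 1 returns a $2k$-sparse vector with loss at most $(1+2\cdot4^{-N})\mathrm{OPT}$. It makes $2N+3$ queries after the sketch.

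*Exact solution.* A round of Algorithm 2 reads at most $3k$ columns and computes $\nabla\mathcal L(z_{S_3})$. These $3k+1$ queries determine $\operatorname{mid}(S_1,S_2)$, and also $\operatorname{low}(S_3,S)$ for all $S$.

By (5), $\operatorname{low}(S_3,S)\le\mathcal L(z_S)$. A support is therefore deleted only when a recorded midpoint is at least as good as its least squares fit. If $\mathcal S$ becomes empty, the output has loss at most $\mathrm{OPT}$.

It remains to bound the number of rounds. Fix $S,S'$ and put $\Delta=\|z_S-z_{S'}\|_X$. For $\beta$ supported on $S'$, put $x=\|\beta-z_{S'}\|_X$. The normal equations and (5) give

$$
\tilde f(\beta;z_S)\ge\mathcal L(z_{S'})+\tfrac12x^2-\tfrac1{10}(x+\Delta)^2\ge\mathcal L(z_{S'})-\tfrac18\Delta^2.
$$

Also $\operatorname{mid}(S,S')=\frac12(\mathcal L(z_S)+\mathcal L(z_{S'}))-\frac18\Delta^2$. Hence

$$
\max\{\operatorname{low}(S,S'),\operatorname{low}(S',S)\}\ge\operatorname{mid}(S,S').
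$$

Let $S_4$ be a fourth independent draw from $\mathcal S$. By exchangeability,

$$
\Pr[\operatorname{low}(S_3,S_4)\ge\operatorname{mid}(S_1,S_2)]\ge\tfrac12\Pr[\operatorname{mid}(S_3,S_4)\ge\operatorname{mid}(S_1,S_2)]\ge\tfrac14.
$$

Each round thus deletes at least a quarter of $\mathcal S$ in expectation. After the prescribed number of rounds, $\mathbb E|\mathcal S|\le0.1$. The total failure probability is at most $0.2$. ∎

**Proof of Theorem IV.2.** Put $j=2k-s$, $\varepsilon=\sqrt\eta/5$ and $\tilde{\mathcal L}(\beta)=\frac12\|P(y-X\beta)\|^2$. For each $j$-set $J$, let $\mathcal C_J$ be the set of vectors supported on some $k$-set containing $J$. Choose $a,b\in\mathcal C_J$ to minimize

$$
\tilde{\mathcal L}(a)+\tilde{\mathcal L}(b)-\tfrac16\|\tilde X(a-b)\|^2=2\tilde{\mathcal L}\big(\tfrac{a+b}2\big)+\tfrac1{12}\|\tilde X(a-b)\|^2.
$$

This is a two-point form of the criterion in [7]. It is a nonnegative quadratic on a finite union of subspaces, so the minimum is attained. The midpoint $w_J=(a+b)/2$ is $s$-sparse.

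For $u\in\mathcal C_J$, compare $(a,b)$ with $(u,b)$ and with $(a,u)$, and average the two inequalities. The terms in $\|\tilde X(a-b)\|^2$ cancel, leaving an inequality of the type used in [8]:

$$
\tilde{\mathcal L}(w_J)\le\tilde{\mathcal L}(u)-\tfrac16\|\tilde X(w_J-u)\|^2. \tag{8}
$$

Let $u$ be an optimal $k$-sparse vector, and choose $J$ with $u\in\mathcal C_J$. Put $r=y-Xu$ and $e=X(w_J-u)$. Then (8) reads $\langle Pr,Pe\rangle\ge\frac23\|Pe\|^2$. Since $\varepsilon\le1/8$,

$$
\mathcal L(w_J)-\mathrm{OPT}=\tfrac12\|e\|^2-\langle r,e\rangle\le\varepsilon\|r\|\|e\|-\tfrac1{12}\|e\|^2\le3\varepsilon^2\|r\|^2\le\tfrac\eta4\mathrm{OPT}.
$$

There are at most $d^j$ candidates $w_J$. A further $O(j\eta^{-2}\log d)$ independent Gaussian rows estimate all their losses within factors $1\pm\eta/4$, with probability $0.9$. The candidate with the smallest estimate has loss at most $\frac{(1+\eta/4)^2}{1-\eta/4}\mathrm{OPT}\le(1+\eta)\mathrm{OPT}$. ∎

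### C. Proofs for Section IV: Lower Bounds

We first show that adaptive queries cannot detect a covariance perturbation hidden in one of many batches. The proof combines the standard Gaussian conditioning argument [12], [13] with a lower bound on the likelihood ratio of typical transcripts, as in [15].

**Lemma A.1.** Let $1\le T\le n$ and $d\ge2$. Let $B_1,\dots,B_R\subseteq[d]$ be disjoint nonempty sets, called batches, with $R\ge C_0n^3\log d$. Let $\mu_b$ be a finitely supported distribution on symmetric $d\times d$ matrices $\Gamma$ that vanish outside $B_b\times B_b$ and satisfy $\|\Gamma\|\le3/4$. Suppose that for each $b$ and independent $\Gamma,\Gamma'\sim\mu_b$,

$$
\mathbb E\det(I-\Gamma\Gamma')^{-T/2}\le2. \tag{9}
$$

Under $\mathbb P_0$, let $G\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,I)$ rows. Under $\mathbb P_1$, draw $b$ uniformly and $\Gamma\sim\mu_b$, and give $G$ independent $\mathcal N(0,I+\Gamma)$ rows. For any test making at most $T$ queries to $G$, the two acceptance probabilities differ by at most $1/2$.

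*Proof.* Fix the random seed of the test. By orthogonalizing and adding queries, assume that it makes exactly $T$ orthonormal queries on each side of $G$. Let $\Pi$ and $\Omega$ be the projections onto their spans in $\mathbb R^n$ and $\mathbb R^d$. Put $Y=(I-\Pi)G\Omega$.

*Step 1: the likelihood ratio.* Each answer is a linear function of $G$ chosen using earlier answers. By induction, under $\mathbb P_0$ the conditional law of $G$ given the transcript is that of

$$
\Pi G+Y+(I-\Pi)G'(I-\Omega),
$$

where $G'$ is a fresh standard Gaussian matrix. The likelihood ratio of the transcript is the conditional expectation of the likelihood ratio of $G$. It can therefore be computed as if $\Pi$ and $\Omega$ had been fixed in advance.

For fixed projections and fixed $\Gamma$, the matrices $\Pi G$ and $Y$ are independent under both laws. The ratio is thus $U_\Gamma(\Pi)V_\Gamma$, where

$$
\begin{aligned}
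U_\Gamma(\Pi)&=\det(I+\Gamma)^{-T/2}\exp\Big(\tfrac12\operatorname{tr}\big[\Pi G\big(I-(I+\Gamma)^{-1}\big)G^\top\big]\Big),\\
V_\Gamma&=\det(I+\Omega\Gamma\Omega)^{-(n-T)/2}\exp\Big(\tfrac12\operatorname{tr}\big[Y\big(I-(I+\Omega\Gamma\Omega)^{-1}\big)Y^\top\big]\Big).
\end{aligned}
$$

The likelihood ratio for $\mathbb P_1$ is $L=R^{-1}\sum_b\mathbb E_{\Gamma\sim\mu_b}[U_\Gamma(\Pi)V_\Gamma]$. All probabilities below are under $\mathbb P_0$.

*Step 2: the factor $V$.* Let $v$ be a query vector in $\mathbb R^d$, and let $\Pi'$ project onto the earlier queries in $\mathbb R^n$. Conditionally on the past, $(I-\Pi')Gv$ is $\mathcal N(0,I-\Pi')$. Its norm is at least that of $(I-\Pi)Gv$. Hence $\mathbb E\|Y\|_F^2\le nT$, and $\|Y\|_F^2\le20n^2$ with probability at least $0.95$.

Call batch $b$ *light* if $\sum_{i\in B_b}\Omega_{ii}\le\gamma$, where $\gamma=1/(250n^2)$. Since $\operatorname{tr}\Omega=T$, at most $250n^3$ batches are not light. For a light batch, $\Omega\Gamma\Omega$ has norm at most $\gamma$ and rank at most $T$. On the event above,

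$$
V_\Gamma\ge\exp\big(-nT\gamma/2-\gamma\|Y\|_F^2\big)\ge0.9.
$$

*Step 3: the factor $U$, uniformly in $\Pi$.* Put $Z_b(\Pi)=\mathbb E_{\Gamma\sim\mu_b}U_\Gamma(\Pi)$. For a fixed projection $\Pi$ of rank $T$, these variables depend on disjoint sets of columns, so they are independent. Each has mean $1$. A Gaussian integral gives $\mathbb E[U_\Gamma U_{\Gamma'}]=\det(I-\Gamma\Gamma')^{-T/2}$, so $\mathbb EZ_b^2\le2$ by (9).

Since $\min(z,10)\ge z-z^2/40$, we have $\mathbb E\min(Z_b,10)\ge0.95$. Hoeffding's inequality gives

$$
\Pr\Big[\frac1R\sum_b\min(Z_b(\Pi),10)<0.9\Big]\le e^{-R/20000}. \tag{10}
$$

With probability at least $0.95$, $\|G\|_F^2\le20nd$. Because $\|I-(I+\Gamma)^{-1}\|\le3$, every $\log U_\Gamma$ is then $30nd$-Lipschitz in $\Pi$ for the operator norm. The projections of rank $T$ have a $1/(300nd)$-net of size at most $(900nd)^{n^2}$. For large $C_0$, the union bound of (10) over this net is at most $0.05$. Outside these exceptional events,

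$$
\frac1R\sum_b\min(Z_b(\Pi),10)\ge0.9e^{-0.1}\ge0.81\qquad\text{for every }\Pi.
$$

*Step 4: conclusion.* Removing the batches that are not light lowers this average by at most $2500n^3/R\le0.01$. Thus $L\ge0.9\cdot0.8=0.72$ with probability at least $0.85$. The total variation distance between the two transcripts is $\mathbb E(1-L)_+\le0.28+0.15<1/2$. ∎

From now on $0<\eta\le1/4$, $d\ge(2k/\eta)^C$ and $R=\lfloor d^{1/3}\rfloor$. The next lemma turns a linear system into a hard regression instance. A spiked covariance with a heavily weighted constraint also appears in [4].

**Lemma A.2.** Let $s\le2k$, $\ell\in[k]$, $d^{1/24}\le D\le d$ and $2\eta\le\lambda\le3/4$. Fix a linear system $A\beta=a$ in $\mathbb R^d$, a positive diagonal matrix $W$, and $R$ disjoint batches. Suppose each batch supports a random nonnegative unit vector $v$ with finitely many values. Put

$$
\Gamma=-\lambda vv^\top\qquad\text{or}\qquad\Gamma=-\lambda(ev^\top+ve^\top),
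$$

where $e$ is a fixed coordinate vector of the batch that is always orthogonal to $v$. Assume the following.

(i) Every $s$-sparse solution of the system has $\|W\beta\|\ge1$.

(ii) For every value of $\Gamma$, some $k$-sparse solution has $(W\beta)^\top(I+\Gamma)W\beta\le1-2\eta$.

(iii) Independent copies $v,v'$ from one batch satisfy $\langle v,v'\rangle\le2J/\ell$, where $J\ge0$ is an integer random variable with $\Pr[J\ge i]\le(k/D)^i$ for $i\in[\ell]$.

Then $\mathsf Q(s,\eta)\ge c\,\ell\lambda^{-2}\log d$.

*Proof.* Put $\omega=\langle v,v'\rangle\in[0,1]$ and $K=\frac\ell2\log\frac D{2k}$. Then $K\ge c\ell\log d$. Since $\omega\le2\min(J,\ell)/\ell$,

$$
\mathbb Ee^{K\omega}\le\sum_{i=0}^{\ell}\Big(\frac kD\Big)^i\Big(\frac D{2k}\Big)^i\le2.
$$

For the two forms of $\Gamma$, the determinant $\det(I-\Gamma\Gamma')$ equals $1-\lambda^2\omega^2$ and $(1-\lambda^2\omega)^2$ respectively. Both are at least $e^{-6\lambda^2\omega}$. So (9) holds with $T=\lfloor K/(3\lambda^2)\rfloor$. Take $n=\lceil C_1k\eta^{-2}\log d\rceil$. For large $C$ we have $1\le T\le n$ and $R\ge C_0n^3\log d$, so Lemma A.1 applies.

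The $s$-sparse vectors with $\|W\beta\|^2\le1-\eta/4$ form a compact set. By (i) it contains no solution, so we can fix $\Lambda$ with $\Lambda^2\|A\beta-a\|^2\ge n$ throughout it. Define

$$
X=\begin{pmatrix}\Lambda A\\ GW\end{pmatrix},\qquad y=\begin{pmatrix}\Lambda a\\0\end{pmatrix}.
$$

A query to $X$ costs one query to $G$.

Under $\mathbb P_0$, Lemma II.1 gives $\|Gu\|^2\ge(1-\eta/4)n\|u\|^2$ for all $2k$-sparse $u$, with probability $0.99$. Every $s$-sparse $\beta$ then has $2\mathcal L(\beta)\ge(1-\eta/2)n$.

Under $\mathbb P_1$, condition (ii) and $\chi^2$ concentration give $2\,\mathrm{OPT}\le(1+\eta/4)(1-2\eta)n$ with probability $0.99$. A successful output then has $2\mathcal L(\hat\beta)\le(1-3\eta/4)n$.

Suppose $\mathsf Q(s,\eta)<T$. Run the algorithm and spend one more query to evaluate its loss. Accept if $\hat\beta$ is $s$-sparse and $2\mathcal L(\hat\beta)<(1-\eta/2)n$. The acceptance probability is at most $0.01$ under $\mathbb P_0$ and at least $0.74$ under $\mathbb P_1$. This contradicts Lemma A.1. ∎

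In each construction below, the system sets all unused coordinates to zero. We use $k\le d^{1/3}$ to fit the construction into $d$ coordinates.

**Proof of Theorem IV.3(a) and (b).** Let $D=R$.

*Block construction.* Write $k=k_1+\dots+k_\ell$ with each $k_g\in\{\lfloor k/\ell\rfloor,\lceil k/\ell\rceil\}$. Group $g$ consists of $RD$ disjoint blocks of $k_g$ coordinates, with $D$ blocks in each batch. This uses $kRD\le d$ coordinates. The system requires $\beta$ to be constant on each block, and the block values in each group to sum to $1$.

In a given batch, choose one block from each group uniformly and independently. Their indicator $\beta$ is a $k$-sparse solution. Put $v=\beta/\sqrt k$ and $\Gamma=-\lambda vv^\top$. Condition (iii) holds with $J$ the number of groups in which two draws agree.

For (a), take $\ell=k$, $W=\sqrt{2/k}\,I$ and $\lambda=3/4$. The entries of a solution sum to $k$, so a $2k$-sparse solution has $\|\beta\|^2\ge k/2$. This gives (i). The quantity in (ii) is $2(1-\lambda)=1/2\le1-2\eta$. Lemma A.2 gives (a).

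For the second term of (b), take $\ell=\lfloor k/(s-k+1)\rfloor$, $W=I/\sqrt k$ and $\lambda=2\eta$. A solution uses at least one block in each group, and every block has more than $s-k$ coordinates. An $s$-sparse solution therefore uses exactly one block per group, with value $1$. Conditions (i) and (ii) follow, and $\mathsf Q(s,\eta)\ge c\ell\eta^{-2}\log d$.

*Hub construction.* It remains to prove the first term of (b). For $k=1$ it follows from the second term, so let $k\ge2$. Each batch now consists of one hub coordinate and $k-1$ groups of $D$ coordinates. The system requires the hub values to sum to $1$. It also requires the entries of each group to sum to the hub value of their batch.

Let $\lambda=\sqrt{2\eta}$. Let $W$ equal $1$ on the hubs and $\lambda/\sqrt{k-1}$ elsewhere. A batch with a nonzero hub contains at least $k$ nonzero entries. Since $s<2k$, an $s$-sparse solution has exactly one nonzero hub, whose value is $1$. This gives (i).

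In a batch with hub vector $e$, choose one coordinate from each group uniformly and independently. Let $v$ be their normalized indicator, and put $\Gamma=-\lambda(ev^\top+ve^\top)$. Condition (iii) holds with $\ell=k-1$. The solution $\beta=e+\sqrt{k-1}\,v$ is $k$-sparse, with $W\beta=e+\lambda v$ and

$$
(W\beta)^\top(I+\Gamma)W\beta=1+\lambda^2-2\lambda^2=1-2\eta.
$$

This is (ii), so $\mathsf Q(s,\eta)\ge ck\eta^{-1}\log d$. The larger of the two lower bounds is at least half their sum, which proves (b). ∎

Part (c) needs a system with many more solutions. We use symmetric bivariate polynomials, as in key distribution and regenerating codes [16], [17]. The difficulty is that $\beta$ may have entries of both signs, which can cancel in the constraints. We control this with the Wronskian argument of [18] and the following inequality. Subspace designs and this type of inequality are combined for list recovery in [20].

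**Theorem A.3** (discrete Brascamp–Lieb inequality [19]). Let $\mathcal G$ be a finitely generated free abelian group. Let $\phi_z$ be finitely many homomorphisms from $\mathcal G$ to such groups, and let $\alpha_z\in[0,1]$. Suppose $\operatorname{rank}\mathcal H\le\sum_z\alpha_z\operatorname{rank}\phi_z(\mathcal H)$ for every subgroup $\mathcal H$. Then $|\mathcal W|\le\prod_z|\phi_z(\mathcal W)|^{\alpha_z}$ for every nonempty finite $\mathcal W\subseteq\mathcal G$.

For a polynomial $g$ in one variable, put $\phi_z(g)=(g(z),g'(z),\dots,g^{(2k-1)}(z))$.

**Lemma A.4.** Let $\mathcal W$ be a nonempty set of at most $k$ integer polynomials of degree less than $2k\ell$. Let $\mathcal Z\subseteq[k]$ with $|\mathcal Z|>2\ell$. If $|\phi_z(\mathcal W)|\le\frac23|\mathcal W|$ for all $z\in\mathcal Z$, then $|\mathcal W|\ge(3/2)^{|\mathcal Z|/(2\ell)}$.

*Proof.* Let $\mathcal H$ be a nonzero subgroup of the group generated by $\mathcal W$. Its rational span $U$ has dimension $r\le k$. Put $r_z=\dim(U\cap\ker\phi_z)$.

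The Wronskian of a basis of $U$ is a nonzero polynomial of degree at most $2k\ell r$. A change of basis multiplies it by a nonzero constant. Choose a basis with $r_z$ elements in $\ker\phi_z$. Their derivatives of order less than $r$ vanish to order at least $k$ at $z$, so the Wronskian vanishes there to order at least $kr_z$. Hence $\sum_zr_z\le2\ell r$, and

$$
\sum_{z\in\mathcal Z}\operatorname{rank}\phi_z(\mathcal H)\ge(|\mathcal Z|-2\ell)\,r.
$$

Theorem A.3 with $\alpha_z=1/(|\mathcal Z|-2\ell)$ gives $|\mathcal W|^{|\mathcal Z|-2\ell}\le(\frac23|\mathcal W|)^{|\mathcal Z|}$, which is the claim. ∎

**Proof of Theorem IV.3(c).** By (b), only the second term needs proof. Put

$$
j=2k-s,\qquad\ell=\Big\lfloor\min\Big\{\frac j4,\frac{k}{10\log(2k)}\Big\}\Big\rfloor.
$$

If $\ell=0$, the minimum in (c) is less than $10$, and (b) suffices. Assume $\ell\ge1$, and set

$$
m=2k\ell,\qquad M=\lfloor d^{1/(12km)}\rfloor,\qquad D=M^{km}.
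$$

Since $m\le k^2/(5\log(2k))$ and $\log d\ge Ck^5$, we have $M>m^{2k+1}k^m$ and $d^{1/24}\le D\le d$.

*Step 1: the system.* Let $\mathcal F$ be the set of symmetric polynomials

$$
F(\xi,\zeta)=\sum_{0\le p,q<m}F_{pq}\xi^p\zeta^q,\qquad F_{pq}=F_{qp}\in[M].
$$

The *label* of a symmetric polynomial $F$ at a node $x\in[k]$ is the tuple $F_x=(\partial_\xi^pF(x,\cdot))_{0\le p<2k}$. For $F\in\mathcal F$, it has $2km$ integer coefficients in $[0,M^2)$. Each node thus receives at most $M^{4km}\le d^{1/3}$ labels from $\mathcal F$.

Fix an integer $H$ so large that the families $\mathcal F+bH$, for $b\in[R]$, give disjoint sets of labels. Batch $b$ has one coordinate for each pair $(x,F_x)$ with $F\in\mathcal F+bH$. There are at most $kRd^{1/3}\le d$ coordinates in all.

For a label $w=(w_p)_p$, let $\pi_z(w)$ be the $2k\times2k$ matrix with rows $\phi_z(w_p)$. The symmetry of $F$ gives $\pi_z(F_x)=\pi_x(F_z)^\top$. Impose the equations

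$$
\sum_w\beta_{x,w}=1,\qquad\sum_{w:\,\pi_z(w)=B}\beta_{x,w}=\sum_{w:\,\pi_x(w)=B^\top}\beta_{z,w} \tag{11}
$$

for all nodes $x\ne z$ and all matrices $B$. Only finitely many of these are nontrivial. For each $F\in\mathcal F+bH$, the indicator $\beta_F$ of the pairs $(x,F_x)$ is a $k$-sparse solution.

*Step 2: every $s$-sparse solution has one nonzero entry per node.* Let $\sigma_x$ be the number of nonzero entries at node $x$. By (11) and $s<2k$, we have $1\le\sigma_x\le k$. Let $\mathcal Z=\{z:\sigma_z=1\}$. Since $s\ge\sum_x\sigma_x\ge2k-|\mathcal Z|$, we have $|\mathcal Z|\ge j\ge4\ell$.

Suppose $x\notin\mathcal Z$, and let $z\in\mathcal Z$. Partition the labels in the support at $x$ by their image under $\pi_z$. By (11), the entries of $\beta$ sum to zero on every class but one. Each such class has at least two elements. There are therefore at most $\lceil\sigma_x/2\rceil\le\frac23\sigma_x$ classes.

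Choose integers $\nu_p$ such that $w\mapsto\sum_p\nu_pw_p$ is injective on the support at $x$. This only requires avoiding finitely many proper subspaces. The value $\phi_z(\sum_p\nu_pw_p)$ depends only on $\pi_z(w)$. Lemma A.4 applies to the image and gives

$$
\sigma_x\ge(3/2)^{|\mathcal Z|/(2\ell)}\qquad\text{for every }x\notin\mathcal Z.
$$

In particular $\sigma_x\ge3$. If $|\mathcal Z|\le k/2$, then $s\ge|\mathcal Z|+3(k-|\mathcal Z|)\ge2k$. If $|\mathcal Z|>k/2$, then $\sigma_x\ge(3/2)^{k/(4\ell)}\ge2k$ by the choice of $\ell$. Both are impossible.

Hence $\mathcal Z=[k]$, and every $s$-sparse solution has exactly $k$ nonzero entries, all equal to $1$. Condition (i) of Lemma A.2 holds with $W=I/\sqrt k$.

*Step 3: overlaps.* In batch $b$, draw $F$ uniformly from $\mathcal F+bH$. Put $v=\beta_F/\sqrt k$, $\lambda=2\eta$ and $\Gamma=-\lambda vv^\top$. Then (ii) holds.

Let $J$ be the number of nodes at which independent draws $F,F'$ have the same label. Then $\langle v,v'\rangle=J/k\le2J/\ell$.

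Suppose the labels agree on a given set of $i\le\ell$ nodes. By symmetry, $F-F'$ is divisible by $(\xi-x)^{2k}(\zeta-x)^{2k}$ for each of these nodes $x$. The quotient is symmetric and has degree less than $m-2ki$ in each variable. This confines $F-F'$ to a subspace of codimension

$$
\binom{m+1}2-\binom{m-2ki+1}2=ki(2m-2ki+1)\ge kmi.
$$

An affine subspace of dimension $r$ contains at most $M^r$ points of a grid of side $M$. The agreement therefore has probability at most $M^{-kmi}=D^{-i}$. A union bound over sets of nodes gives $\Pr[J\ge i]\le(k/D)^i$, which is (iii).

Lemma A.2 now gives $\mathsf Q(s,\eta)\ge c\ell\eta^{-2}\log d$. Since $\ell\ge\frac1{20}\min\{2k-s,\,k/\log(2k)\}$, this proves (c). ∎
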